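# Ergodicity of Time-Varying Poisson Autoregression without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the score-driven Poisson autoregression with time-varying coefficients (TV-PARX). Its state is a Markov chain that is not irreducible and need not contract. We prove that the model has a unique stationary and ergodic solution when its autoregressive coefficients are stable and the log-intensity is sufficiently persistent. No bound is placed on the intercepts, the mean gain or the size of the score loadings. Any two solutions can be coupled so that their distance is eventually below $\exp(-t^r)$, for any given $r<2$. The stationary counts have tail $(\log n)^{-1/2+o(1)}$, and the geometric ergodicity and finite moments previously claimed for the model both fail. The heavy tail drives the proof: rare periods of very high intensity allow the discrepancy between two solutions to be cancelled.

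## 1. Introduction

Observation-driven models are a standard tool for time series of counts. Their applications include hospital presentations (Davis et al., 2003), stock transactions (Fokianos et al., 2009) and corporate defaults (Agosto et al., 2016). The first question about such a model is whether it defines a single stationary process. This is delicate because, from a given starting value, the intensity can visit only a countable set. The Markov chain theory of Meyn and Tweedie (2009) is then generally unavailable.

The established remedy is contraction. Neumann (2011), Douc et al. (2013), Davis and Liu (2016) and Doukhan and Neumann (2019) impose conditions under which two intensities driven by suitably coupled counts approach each other. Doukhan et al. (2023) extend this approach to exogenous covariates. Contraction also underlies recent work on score-driven filters, such as Livieri and Palmari (2026). An exception is the simplest model of Davis et al. (2003), where a zero count resets the state. That device is lost once the recursion has an autoregressive term.

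Angelini et al. (2022) introduce the TV-PARX model, which brings the accelerated score-driven update of Blasques et al. (2019) to counts. The coefficient of the score, called the gain, is driven by the product of consecutive scores. It is unbounded and can take either sign. Their Propositions 1 and 2 assert geometric ergodicity and moments of all orders, but the ergodicity argument replaces the random gain by its mean. We show that both assertions are false. To our knowledge, no valid ergodic theorem for the model has been available.

In this paper we prove such a theorem without any contraction condition. Let $\beta$ be the autoregressive coefficient of the log-intensity, and let $p$ be the number of covariates with time-varying coefficients. Apart from stability and nondegeneracy, the only restriction on the parameters is $\beta^{p+1}>1/2$. Both sets of estimates in Angelini et al. (2022) satisfy it. We obtain a unique stationary solution and a law of large numbers from every starting state. For the model without covariates we also obtain a stretched-exponential rate of convergence and a central limit theorem.

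The mechanism is as follows. At intensity $\lambda$, the scaled score has standard deviation $\lambda^{-1/2}$ and lives on a grid of mesh $\lambda^{-1}$. Suppose that two solutions are at distance $e^{-m}$. If $m<\log\lambda<2m$, their discrepancy is smaller than the noise but larger than the mesh. It can then be cancelled by giving the two solutions slightly *different* counts. The time-varying gain produces such intensities about once every $m^{1/2}$ periods, whereas even an unstable recursion needs almost $m$ periods to undo the precision already achieved. The precision can therefore be raised indefinitely.

Coupling two solutions so that they converge without meeting is the asymptotic coupling method; see Hairer et al. (2011). Using the noise as a control that cancels a linearized discrepancy is familiar from randomly forced partial differential equations; see Kuksin et al. (2020). There the noise has a density, whereas here it is purely atomic and the dynamics must itself supply finer and finer grids. Our comparison of shifted Poisson laws is in the spirit of translated Poisson approximation (Röllin, 2005).

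Section 2 presents the model and explains why the usual methods fail. Section 3 contains the main results. Section 4 relates them to the two fitted specifications, and Section 5 concludes. All proofs are in Appendix A.

## 2. The TV-PARX model

Write $W_t=\log\lambda_t$ and $e_t=(y_t-\lambda_t)/\lambda_t$. The model is

$$y_t\mid\mathcal G_t\sim\operatorname{Pois}(\lambda_t),\tag{1}$$

$$W_{t+1}=\omega_t+\beta W_t+\alpha_{t+1}e_t+\gamma_{t+1}'x_t,\tag{2}$$

$$\alpha_{t+1}=\delta+\phi\alpha_t+\kappa e_te_{t-1},\tag{3}$$

$$\gamma_{t+1}=\delta_\gamma+\Phi\gamma_t+Kx_te_t.\tag{4}$$

Here $x_t\in\mathbb R^p$, and $\omega_t$ collects the intercept, deterministic terms and covariates with constant coefficients. When $p=0$, equation (4) is absent. If in addition $\omega_t$ is constant, we have the TV-PAR model.

The state is $Z_t=(W_t,\alpha_t,\gamma_t,e_{t-1})\in\mathbb R^{p+3}$, and the exogenous input is $\xi_t=(\omega_t,x_t)$. The $\sigma$-field $\mathcal G_t$ contains the whole path $\xi$, the states up to date $t$ and the counts up to date $t-1$. For solutions indexed by $\mathbb Z$ we do not require the state to be a function of past counts. Put $q=p+1$.

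**Assumption 1.** We have $\kappa>0$, $0<|\phi|<1$ and $2^{-1/q}<\beta<1$. The matrices $\Phi$ and $K$ are diagonal, with $0<|\Phi_{ii}|<1$ and $K_{ii}\neq0$.

**Assumption 2.** The process $\{\xi_t\}$ is bounded, stationary and ergodic. If $p\ge1$, then $(x_1,\dots,x_q)$ has a Lebesgue density.

Both assumptions are maintained throughout. Probabilities are conditional on $\xi$, except in Theorems 3.2 and 3.3 and in statements about the law of $\xi$. We write $|\cdot|$ for the maximum norm, and $C,c$ for positive constants that may change from line to line. For $z=(w,\alpha,\gamma,u)$, define

$$V(z)=1+|w|^{1/2}+|\alpha|+|\gamma|+|u|.$$

**Proposition 1.** *There are $C_0\ge1$ and $\rho\in(0,1)$ such that, for all $t$ and $n\ge0$,*

$$\mathbb E[V(Z_{t+n})\mid\mathcal G_t]\le C_0\{\rho^nV(Z_t)+1\}.$$

For an irreducible chain, this bound would be the main step towards geometric ergodicity. The next result closes that route.

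**Proposition 2.** *Fix $\xi$ and any probability laws $\nu_0,\nu_1,\dots$ on $\mathbb R$. For Lebesgue-almost every starting state $Z_0$, the law of $W_t$ is singular with respect to $\nu_t$ for every $t$. In particular, the TV-PAR chain is not $\varphi$-irreducible, and for almost every starting state the law of its log-intensity stays at total variation distance one from any given candidate limit.*

**Remark 1.** If $e_{t-1}>0$, then $W_{t+1}$ is a quadratic function of $y_t$ with positive leading coefficient, so $\mathbb E[\lambda_{t+1}\mid\mathcal G_t]=\infty$. Since $e_t>0$ always has positive probability, $\mathbb E[y_{t+2}\mid\mathcal G_t]=\infty$ in every state. $\square$

**Remark 2.** With the count held fixed,

$$\frac{\partial W_{t+1}}{\partial W_t}=\beta-(1+e_t)(\alpha_{t+1}+\kappa e_te_{t-1}+x_t'Kx_t),$$

which is unbounded. Even for $p=0$, $e_t=0$ and $\alpha_{t+1}=\bar\alpha:=\delta/(1-\phi)$, it equals $\beta-\bar\alpha$. Assumption 1 allows this number to be arbitrarily large. $\square$

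## 3. Stationarity and ergodicity

A *coupling* is a pair of solutions $Z,\tilde Z$ with the same input $\xi$, both satisfying (1) with respect to one filtration. We write $D_t=|Z_t-\tilde Z_t|$.

We first describe the dates at which the covariates are sufficiently nondegenerate. Let $\mathsf C_s$ and $\mathsf O_s$ be the $q\times q$ matrices whose $j$th columns are, respectively,

$$\begin{pmatrix}\beta^{q-j}\phi^j\\ \Phi^{q-j}Kx_{s+j}\end{pmatrix},
\qquad
\begin{pmatrix}\phi^j\\ \Phi^jx_{s+j-1}\end{pmatrix},
\qquad j=1,\dots,q.$$

Their determinants are nonzero polynomials in the covariates, so both matrices are almost surely invertible.

Call a date $t$ *good* if $\|\mathsf C_s^{-1}\|$ and $\|\mathsf O_s^{-1}\|$ are at most $C_*$ for $t\le s\le t+q+2$. We fix $C_*$ so that this event has positive probability. Given a sequence $g(n)=o(n)$, call $t$ *usable* if, for every $n$, each run of consecutive non-good dates in $[t,t+n]$ has length at most $g(n)$. When $p=0$, every date is good and usable.

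The first lemma shows that the log-intensity can be sent to any large prescribed height, with a probability only polynomially small in that height.

**Lemma 3.1.** *Fix $R$ and $g$. Suppose that $t$ is usable and $V(Z_t)\le R$. For all large $M$ there is a string of counts $y_t,\dots,y_{s-1}$, of length at most $\log M$ and conditional probability at least $M^{-1/2-o(1)}$, after which*

$$W_s=(1+o(1))M,\qquad \alpha_s=M^{1/2+o(1)},\qquad e_{s-1}=M^{1/2+o(1)},$$

$$|\gamma_s|\le M^{1/2+o(1)},\qquad\|\mathsf C_s^{-1}\|\le C_*.$$

*The bounds are uniform in $t$, $Z_t$ and $\xi$.*

Since $\beta^q>1/2$, we can fix $\epsilon\in(0,1/32]$ with

$$\beta^q(2-8\epsilon)\ge1+3\epsilon.\tag{5}$$

Call $s$ an *$m$-peak* of $Z$ if $\|\mathsf C_s^{-1}\|\le C_*$ and

$$(2-8\epsilon)m\le W_s\le(2-6\epsilon)m,\qquad \alpha_s,e_{s-1}\in[m^{1/3},m^{2/3}],\qquad|\gamma_s|\le m^{2/3}.$$

At a peak, the whole discrepancy between two nearby solutions can be reduced by a power.

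**Lemma 3.2.** *Let $m$ be large. If $s$ is an $m$-peak of $Z$ and $D_s\le e^{-(1-\epsilon)m}$, the next $q+2$ counts can be coupled so that, with conditional probability at least $1-e^{-\epsilon m}$,*

$$\max_{s\le t\le s+q+2}D_t\le e^{-m/2},\qquad D_{s+q+2}\le e^{-(1+\epsilon)m},\qquad V(Z_{s+q+2})\le m^2.$$

Next, a peak arrives before the discrepancy has had time to grow.

**Lemma 3.3.** *Fix $g$ and $\theta\in(1/2,1)$, put $a=\min\{(\theta-1/2)/5,(1-\theta)/2\}$, and let $m$ be large. Suppose that $V(Z_t)\le m^2$, $D_t\le e^{-m}$, and at least half of the dates in $[t,t+m^\theta]$ are usable. Then there are a coupling and a stopping time $t'\in(t,t+2m^\theta]$ such that, with conditional probability at least $1-\exp(-m^a/2)$,*

$$\max_{t\le s\le t'}D_s\le e^{-m/2},\qquad D_{t'}\le e^{-(1+\epsilon)m},\qquad V(Z_{t'})\le m^2.$$

Iterating this lemma gives the main result.

**Theorem 3.1.** *Let $1\le r<2$. For almost every path $\xi$ there is a sequence $\eta_t\to0$ with the following property. Any two starting states $z,\tilde z$ admit a coupling and a random time $\tau$ such that*

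$$|Z_t-\tilde Z_t|\le\exp(-t^r)\quad\text{for all }t\ge\tau,
\qquad
\mathbb P(\tau>t)\le\{V(z)+V(\tilde z)\}\eta_t.$$

*If $p=0$, this holds for every bounded sequence $\{\omega_t\}$, stationary or not, with $\eta_t=C\exp(-t^b)$. Here $C,b>0$ depend only on $r$, the parameters and $\sup_t|\omega_t|$.*

**Theorem 3.2.** *The TV-PARX model has a solution for which $\{(\xi_t,Z_t,y_t)\}_{t\in\mathbb Z}$ is stationary. Its law is unique and ergodic. It satisfies $\mathbb E[V(Z_0)]<\infty$ and*

$$\mathbb P(y_0>n)=(\log n)^{-1/2+o(1)}\qquad\text{as }n\to\infty.$$

Finally, put $Y_t=(Z_t,\log(1+y_t))$ and $f_t=f(Y_t,\dots,Y_{t+\ell})$, where $f$ is bounded and Lipschitz. Examples include the indicator of any finite pattern of counts and the indicator of $\{y_t\le k\}$. Let $\mu_f$ be the stationary mean of $f_t$.

**Theorem 3.3.** *From every starting state $z$, $T^{-1}\sum_{t=1}^Tf_t\to\mu_f$ almost surely. For the TV-PAR model we also have $|\mathbb E f_t-\mu_f|\le C_fV(z)\exp(-t^b)$ for some $b>0$, and*

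$$\frac1{\sqrt T}\sum_{t=1}^T(f_t-\mu_f)\Rightarrow\mathcal N(0,\sigma_f^2),$$

*where $\sigma_f^2$ is the absolutely convergent sum of the stationary autocovariances of $\{f_t\}$.*

**Remark 3.** The lower bound on $\beta$ enters only through Lemma 3.2. There are $p+2$ coordinates to correct, and each count corrects one. The corresponding log-intensities are about $W_s,\beta W_s,\dots,\beta^{p+1}W_s$, and all of them must lie between $m$ and $2m$. $\square$

## 4. The empirical specifications

The COVID-19 model of Angelini et al. (2022) has $p=0$ and a weekly periodic $\omega_t$, which satisfies Assumption 2 once its phase is randomized. The estimates $\beta=0.9990$, $\phi=0.9984$ and $\kappa=0.5$ satisfy Assumption 1. With the reported $\delta=-0.0013$, the derivative $\beta-\bar\alpha$ of Remark 2 is about $1.8$. The fitted recursion is thus expanding at its mean gain, yet it has a unique periodically stationary law.

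The corporate default model has $p=2$ and $\beta=0.9423>2^{-1/3}\approx0.794$. Its other estimates also satisfy Assumption 1. The results apply whenever its two covariates are modelled as exogenous and satisfy Assumption 2.

In both models, multi-step forecasts should be expressed through probabilities or quantiles, because the conditional means in Remark 1 are infinite. Our constants are not explicit, so we make no claim about the length of burn-in needed in practice.

## 5. Conclusion

We have shown that the TV-PARX model has a unique stationary law although its state is neither irreducible nor contracting. The time variation of the gain destroys the moments of the counts, and it also produces the excursions that make the model forget its starting value.

The proof does not cover $0<\beta\le2^{-1/q}$, where corrections from separate excursions would have to be combined. It also does not cover the constant-gain model $\kappa=0$. We do not show that the stationary state is a function of past counts, and we do not address the likelihood asymptotics of Angelini et al. (2022), whose proofs use moments that do not exist.

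## Appendix A. Proofs

We repeatedly use the dynamics along a run of zero counts. If $e_{t-1}=e_t=-1$, the vector $(W,\alpha,\gamma)$ undergoes an affine map with bounded constant term and linear part

$$A_t(w,\alpha,\gamma)=(\beta w-\phi\alpha+x_t'\Phi\gamma,\ \phi\alpha,\ \Phi\gamma).$$

These matrices are bounded and triangular. Their diagonal entries are fixed, nonzero and less than one in modulus. Hence, for some $\rho_1<1$,

$$\|A_t^{-1}\|\le C,\qquad\|A_{t+n-1}\cdots A_t\|\le C\rho_1^n.\tag{A.1}$$

Two auxiliary lemmas are stated and proved at the end.

### Proof of Proposition 1

Since $|e_t|\le1+y_t/\lambda_t$, we have $\mathbb E[|e_t|\mid\mathcal G_t]\le2$. Therefore

$$\mathbb E[|\alpha_{t+1}|\mid\mathcal G_t]\le|\phi||\alpha_t|+2\kappa|e_{t-1}|+C,
\qquad
\mathbb E[|\gamma_{t+1}|\mid\mathcal G_t]\le\|\Phi\||\gamma_t|+C.$$

The square root is subadditive, and

$$|\alpha_{t+1}e_t|^{1/2}\le|\delta+\phi\alpha_t|^{1/2}|e_t|^{1/2}+|\kappa e_{t-1}|^{1/2}|e_t|.$$

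It follows that

$$\mathbb E[|W_{t+1}|^{1/2}\mid\mathcal G_t]\le\beta^{1/2}|W_t|^{1/2}+|\alpha_t|+|\gamma_t|+|e_{t-1}|+C.$$

The four conditional bounds form a triangular system with diagonal entries $0$, $|\phi|$, $\|\Phi\|$ and $\beta^{1/2}$. Iterating it proves the claim. $\square$

### Proof of Proposition 2

Fix all the counts. We claim that the analytic map

$$(W_t,\alpha_{t+1},\gamma_{t+1})\longmapsto(W_{t+1},\alpha_{t+2},\gamma_{t+2})$$

has countable fibres. The image determines $e_{t+1}$, and then $\gamma_{t+1}$ by (4). By (3), it also determines $\alpha_{t+1}$ as an affine function of $e_t=y_te^{-W_t}-1$. Equation (2) becomes $\beta W_t+Q(e^{-W_t})=0$ for a polynomial $Q$. The left side is analytic and not identically zero, so there are countably many solutions.

Compositions of these maps also have countable fibres. If $W_t$ were constant as a function of $(W_0,\alpha_1,\gamma_1)$, we would obtain a smooth map $\mathbb R^{p+2}\to\mathbb R^{p+1}$ with countable fibres. This contradicts the constant rank theorem near a point of maximal rank. Since $Z_0\mapsto(W_0,\alpha_1,\gamma_1)$ is onto, $W_t$ is a nonconstant analytic function of $Z_0$. Its level sets are therefore Lebesgue-null.

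There are countably many finite strings of counts, and each $\nu_t$ has countably many atoms. For almost every $Z_0$, no possible value of $W_t$ is thus an atom of $\nu_t$. As $W_t$ takes countably many values, its law is singular with respect to $\nu_t$.

An irreducibility measure would be carried by the countable set reachable from one state. It would then have an atom reachable from every state, which the first assertion excludes. $\square$

### Proof of Lemma 3.1

Put $L=\log M$. The string has the form

$$i,\ j,\ k,\ \underbrace{0,\dots,0}_{n},\ l,\ 1.$$

The counts $l,1$ create the excursion. The earlier counts fine-tune its height. Constants may depend on $R$.

*Step 1: a moderately high intensity.* Take $i=\lceil2\lambda_t\rceil$. Then $1\le e_t\le C$ and $Z_{t+1}$ is bounded. As a function of $j$, $W_{t+2}$ is a quadratic polynomial with bounded coefficients and leading coefficient at least $c$. Let $j$ be the least count for which $W_{t+2}\ge0.9\log L$. Then $j\asymp\sqrt{\log L}$ and

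$$W_{t+2}=0.9\log L+O(\sqrt{\log L}),\qquad e_{t+1}\asymp\sqrt{\log L},\qquad|\alpha_{t+2}|+|\gamma_{t+2}|=O(\sqrt{\log L}).$$

*Step 2: a finely spaced family of states.* Put $\bar k=\lfloor\lambda_{t+2}\rfloor=L^{0.9+o(1)}$. Choose a count $k\in\{0,\dots,\bar k\}$ and follow it by $n\ge1$ zeros. Let $\zeta_n(k)$ be the resulting value of $(W,\alpha,\gamma)$, at date $t+3+n$.

All these scores lie in $[-1,0]$. Thus $\alpha$ and $\gamma$ remain $O(\sqrt{\log L})$, $W$ remains $O(\log L)$, and

$$W\le0.9\log L+O(\sqrt{\log L})\tag{A.2}$$

throughout.

Define $\chi_n(k)=\zeta_n(k)-\zeta_n(0)$ and $\sigma_n=\max_k|\chi_n(k)|$. Each coordinate of $\chi_n$ is a polynomial in $k$ of degree at most two. Interpolation at $0,\lfloor\bar k/2\rfloor,\bar k$ gives

$$|\zeta_n(k+1)-\zeta_n(k)|\le C\sigma_n/\bar k.\tag{A.3}$$

The $\alpha$-coordinate of $\zeta_1$ has slope $\kappa(\phi e_{t+1}-1)$ in $e_{t+2}$. Hence $1\le\sigma_1\le C\log L$ for large $L$. Also $\chi_{n+1}=A_{t+3+n}\chi_n$.

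Let $n_0$ be the first $n$ with $\sigma_n\le L^{-1/5}$. By (A.1), $n_0\asymp\log L$, and there is $c_1>0$ such that

$$L^{-2/5}\le\sigma_n\le CL^{-1/5}\qquad\text{for }n_0\le n\le n_0+2c_1\log L.\tag{A.4}$$

For these $n$, all the $\zeta_n(k)$ lie in a fixed ball, again by (A.1).

Since $t$ is usable, for large $L$ there is $n_1\in[n_0,n_0+c_1\log L]$ such that $s_1=t+3+n_1$ is good. Let $k_*$ attain $\sigma_{n_1}$. Using superscripts for coordinates, we have, for $1\le d\le q$,

$$\chi^W_{n_1+d}-\beta\chi^W_{n_1+d-1}=-\phi^d\chi^\alpha_{n_1}+(\Phi^dx_{s_1+d-1})'\chi^\gamma_{n_1}.$$

The bound on $\mathsf O_{s_1}^{-1}$ therefore yields $n\in[n_1,n_1+q]$ with

$$|\chi_n^W(k_*)|\ge c\sigma_n.\tag{A.5}$$

We fix this $n$.

*Step 3: setting the height.* Start from $\zeta=(w,\alpha,\gamma)$ in the fixed ball, with previous score $-1$, and apply a large count $l$. Its score is $v=le^{-w}-1$. The new log-intensity is

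$$W^+=\omega+\beta w+(\delta+\phi\alpha-\kappa v)v+x'(\delta_\gamma+\Phi\gamma+Kxv),$$

where $(\omega,x)$ is the current input. Put $G(\zeta,l)=\log(\kappa v)-2W^+$. For $l$ above a fixed constant $l_0$,

$$G=2\kappa v^2+O(l),\qquad\partial_wG=-4\kappa v^2+O(l),$$

and the derivatives in $\alpha$, $\gamma$ and $l$ are $O(l)$.

Let $l\ge l_0$ be the least integer for which the larger of $G(\zeta_n(0),l)$ and $G(\zeta_n(k_*),l)$ is at least $L$. Then $l\asymp L^{1/2}$, and the larger value is $L+O(L^{1/2})$. By (A.4), (A.5) and the mean value theorem, the two values differ by at least $cL^{3/5}$. The smaller one is therefore below $L$.

By (A.3) and (A.4), changing $k$ by one changes $G(\zeta_n(k),l)$ by at most $L^{-1/10+o(1)}$. Hence some $k$ between $0$ and $k_*$ gives $G=L+o(1)$. For that $k$,

$$\kappa ve^{-2W^+}=(1+o(1))M,\qquad v\asymp L^{1/2}.$$

Now apply the count $1$, and let $s$ be the following date. Then

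$$e_{s-1}=e^{-W^+}-1\asymp M^{1/2}L^{-1/4},\qquad\alpha_s=\kappa ve_{s-1}+O(L^{1/2}),\qquad|\gamma_s|=O(e_{s-1}),$$

and

$$W_s=\kappa ve_{s-1}^2+O(L^{1/2}e_{s-1})=(1+o(1))M.$$

Since $s_1\le s\le s_1+q+2$, we also have $\|\mathsf C_s^{-1}\|\le C_*$. The string has length $O(\log L)$.

*Step 4: its probability.* The counts $i,j,l$ are $O(L^{1/2})$ and occur at intensities bounded away from zero and infinity. Together they have probability at least $\exp(-CL^{1/2}\log L)$. A count no larger than its intensity $\lambda$ has probability at least $e^{-\lambda}$. By (A.2), the count $k$ and the zeros thus have probability at least $\exp(-L^{0.9+o(1)})$. The final count has probability of order $e^{W^+}\ge M^{-1/2}$. The product is at least $M^{-1/2-o(1)}$. $\square$

### Proof of Lemma 3.2

Write $\nabla U=\tilde U-U$ for the difference between the two solutions. Let $O_*(B)$ denote a quantity bounded in modulus by $e^{o(m)}B$, with a deterministic $o(m)$. Put

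$$\Delta=e^{-(1-\epsilon)m},\qquad\Delta_*=e^{-(1+3\epsilon)m}.$$

Since $\epsilon\le1/32$, both $e^{-m/8}\Delta$ and $\Delta^2$ are at most $\Delta_*$.

*Step 1: the descent from the peak.* Define $\hat\alpha_0=\alpha_s$ and $\hat\alpha_{j+1}=\delta+\phi\hat\alpha_j$. As long as the scores from date $s$ onwards have modulus at most $e^{-m/8}$, we have, for $j\le q+2$,

$$W_{s+j}=\beta^jW_s+O(m^{2/3}),\qquad\alpha_{s+j}=\hat\alpha_j+O_*(e^{-m/8}),\qquad\gamma_{s+j}=O(m^{2/3}).\tag{A.6}$$

By (5), this gives

$$e^{(1+3\epsilon)m-o(m)}\le\lambda_{s+j}\le e^{(2-6\epsilon)m+o(m)}\qquad(0\le j\le q),$$

and $\lambda_{s+q+1}\ge e^{m/2}$. The conditional variance of $e_t$ is $1/\lambda_t$. Chebyshev's inequality therefore shows that, outside an event of probability at most $Ce^{-m/4}$,

$$|e_{s+j}|\le e^{-m/8}\qquad(0\le j\le q+1).\tag{A.7}$$

At date $s+j$, with $j\le q$, we apply Lemma A.1 with a $\mathcal G_{s+j}$-measurable shift $h_j=O_*(\Delta)$, specified below. Suppose inductively that $D_{s+j}=O_*(\Delta)$. Since $\Delta\lambda_{s+j}^{1/2}=O_*(e^{-2\epsilon m})$, outside an event of probability $O_*(e^{-2\epsilon m})$ we obtain

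$$\nabla e_{s+j}=h_j+O_*(\Delta_*).\tag{A.8}$$

The recursions then give $D_{s+j+1}=O_*(\Delta)$. We work outside all these exceptional events.

*Step 2: correcting the gain.* Take $h_0=-\phi\nabla\alpha_s/(\kappa\tilde e_{s-1})$. Then

$$\nabla\alpha_{s+1}=\kappa\tilde e_{s-1}(\nabla e_s-h_0)+\kappa e_s\nabla e_{s-1}=O_*(\Delta_*).$$

For $1\le j\le q$, (A.7) and (A.8) give $\nabla(e_{s+j}e_{s+j-1})=O_*(\Delta_*)$. Hence $\nabla\alpha_{s+j}=O_*(\Delta_*)$ for $1\le j\le q+1$.

*Step 3: correcting $W$ and $\gamma$.* For $t=s+j$ with $1\le j\le q$, we now have

$$\nabla\gamma_{t+1}=\Phi\nabla\gamma_t+Kx_th_j+O_*(\Delta_*),$$

$$\nabla W_{t+1}=\beta\nabla W_t+\hat\alpha_{j+1}h_j+x_t'\nabla\gamma_{t+1}+O_*(\Delta_*).$$

Solving these linear recursions yields

$$\begin{pmatrix}\nabla W_{s+q+1}/(\phi\alpha_s)\\ \nabla\gamma_{s+q+1}\end{pmatrix}
=v+\mathsf B(h_1,\dots,h_q)'+O_*(\Delta_*),$$

where $v=O_*(\Delta)$ and $\mathsf B$ are $\mathcal G_{s+1}$-measurable.

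We have $\hat\alpha_{j+1}=\phi^{j+1}\alpha_s+O(1)$, while the effect of $h_j$ on $W$ through $\gamma$ has a bounded coefficient. Therefore $\mathsf B=\mathsf C_s+O(m^{-1/3})$, and $\mathsf B^{-1}$ is bounded for large $m$. Choose $(h_1,\dots,h_q)'=-\mathsf B^{-1}v$. These shifts are $O_*(\Delta)$, as required. At date $s+q+1$, the differences in $W$, $\alpha$ and $\gamma$ are all $O_*(\Delta_*)$.

*Step 4: correcting the lagged score.* At date $s+q+1$, apply Lemma A.1 with zero shift and with the improved bound on $\nabla W$. Outside an event of probability $O_*(\Delta_*^{1/2})$, we get $\nabla e_{s+q+1}=O_*(\Delta_*)$. The older difference $\nabla e_{s+q}=O_*(\Delta)$ enters (3) multiplied by $e_{s+q+1}$, so by (A.7) it contributes only $O_*(\Delta_*)$.

Thus $D_{s+q+2}=O_*(\Delta_*)$, which is at most $e^{-(1+\epsilon)m}$ for large $m$. The intermediate distances are $O_*(\Delta)$, the bound on $V$ follows from (A.6) and (A.7), and the total exceptional probability is $O_*(e^{-2\epsilon m})$. $\square$

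### Proof of Lemma 3.3

Apply Lemma A.1 with zero shift at every date until $Z$ has an $m$-peak, and then apply Lemma 3.2. Before the peak, stop and declare failure if the exceptional event of Lemma A.1 occurs, if $V(Z)$ exceeds $e^{m^a}$, or if no peak has occurred by date $t+m^\theta$. After a failure, let the solutions evolve independently.

*Growth of the distance.* Put $H=e^{2m^a}$. At a step from $s$ to $s+1$ without failure, $|Z_s|$ and $|e_s|$ are at most $H$, and Lemma A.1 gives $|\nabla e_s|\le CHD_s$. The new state is a polynomial of degree three in $(Z_s,e_s)$ with bounded coefficients. Hence

$$D_{s+1}\le CH^3D_s\le e^{7m^a}D_s.$$

Since $a+\theta<1$, the distance remains at most $e^{-(1-\epsilon)m}$ up to the peak. Lemma 3.2 therefore applies there.

*The first two kinds of failure.* By Lemma A.1, Proposition 1 and Markov's inequality, their total probability is at most

$$Cm^\theta e^{-m/4}+Cm^{\theta+2}e^{-m^a}.$$

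*The absence of a peak.* Put $n=\lceil m^{2a}\rceil$. We can choose at least $m^{\theta-2a}/8$ usable dates $s_i\in[t+n,t+m^\theta-n]$ with gaps of at least $2n$. If $V(Z_{s_i-n})\le e^{m^a}$, Proposition 1 gives $V(Z_{s_i})\le4C_0$ with conditional probability at least $1/2$. Lemma 3.1, with $M=(2-7\epsilon)m$, then gives an $m$-peak by date $s_i+n$ with conditional probability at least $m^{-1/2-a}$.

By successive conditioning, the probability that $V$ stays below $e^{m^a}$ and no peak occurs is at most

$$\exp(-m^{\theta-1/2-3a}/16)\le\exp(-m^{2a}/16).$$

Adding the failure probability in Lemma 3.2 gives a total below $\exp(-m^a/2)$ for large $m$. The procedure takes at most $m^\theta+q+2\le2m^\theta$ steps. $\square$

### Proof of Theorem 3.1

Fix $\theta\in(1/2,1/r)$, and put $C_1=2/\{1-(1+\epsilon)^{-\theta}\}$ and $R=6C_0$. Choose $g$ and the admissible dates as in Lemma A.2, with $\varsigma=1/(4C_1)$. Write $U_t=V(Z_t)+V(\tilde Z_t)$.

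Let $m_j=m_0(1+\epsilon)^j$. Take $m_0$ so large that Lemma 3.3 applies to every $m_j$ and $\sum_j\exp(-m_j^a/2)\le1/2$. We also require that $V\le m_0^2$ along any run of zeros starting in $\{V\le R\}$, which is possible by (A.1).

Again by (A.1), there is $N$ such that $N$ zeros bring any pair with $U\le R$ within distance $e^{-m_0}$. For independent solutions, both runs of zeros occur with probability at least some $p_0>0$.

*One trial.* A trial may start at a date $t$ for which $U_t\le R$ and $t+N$ is admissible. First run the two solutions independently for $N$ steps, and declare failure unless all their counts are zero. Then apply Lemma 3.3 successively with $m_0,m_1,\dots$, stopping at the first failure.

The application with $m_j$ ends within $\sum_{i\le j}2m_i^\theta\le C_1m_j^\theta$ steps of date $t+N$. By admissibility, at most $m_j^\theta/2$ dates in that period are unusable. The hypothesis of Lemma 3.3 therefore holds each time.

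Consequently, given its starting information, the trial never fails with probability at least $p_0/2$. Moreover,

$$\mathbb P(\text{the trial fails after more than }n\text{ steps})\le C\exp(-cn^{a/\theta}).\tag{A.9}$$

If it never fails, then

$$D_{t+n}\le\exp\{-c(n-N)^{1/\theta}\}\qquad(n\ge N).\tag{A.10}$$

*Repeated trials.* Put $t_0=0$, and let $t_i$ be the first date not before $t_{i-1}+2i$ for which $t_i+N$ is admissible. These dates depend only on $\xi$ and are almost surely finite. Start a trial at $t_i$, $i\ge1$, if none is running and $U_{t_i}\le R$. Outside trials, run the solutions independently.

Each step couples the two correct Poisson laws by a rule measurable with respect to the past. This defines a coupling that depends measurably on $(z,\tilde z,\xi)$.

Let $B_i$ be the event that no trial is running at date $t_i-i$ and $U_{t_i-i}\le\rho^{-i}$. On $B_i$, Proposition 1 gives $U_{t_i}\le R$ with conditional probability at least $1/2$. A trial that never fails then starts at $t_i$ with conditional probability at least $p_0/4$, and it rules out $B_{i+1}$. Thus

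$$\mathbb P(B_J\cap\dots\cap B_{2J})\le(1-p_0/4)^J.$$

If $B_i$ does not occur, either $U_{t_i-i}>\rho^{-i}$ or an earlier trial has already lasted at least $i$ steps. The first event has probability at most $CU_0\rho^i$. In the second case, that trial either never fails or falls under (A.9).

Let $\tau_*$ be the starting date of the trial that never fails. We obtain

$$\mathbb P(\tau_*>t_{2J})\le(1-p_0/4)^J+CU_0\rho^J+CJe^{-cJ^{a/\theta}}\le CU_0e^{-cJ^{a/\theta}}.$$

Since $r<1/\theta$, (A.10) shows that $\tau=2\tau_*+C_2$ has the required property for a suitable constant $C_2$. Let $J(t)$ be the largest $J$ with $2t_{2J}+C_2\le t$, or zero if there is none. We may take $\eta_t=C\exp\{-cJ(t)^{a/\theta}\}$.

When $p=0$, every date is admissible, and only the bound on $\omega_t$ has been used. Then $t_i=i(i+1)$, so any $b\in(0,a/(2\theta))$ gives the stated rate. $\square$

### Proof of Theorem 3.2

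We use Theorem 3.1 with $r=1$. Let $P_{s,t}$ be the transition kernel of the state given $\xi$. It maps bounded continuous functions to bounded continuous functions, because Poisson laws depend continuously on their means in total variation. Let $\mathsf d$ be the Wasserstein distance for the metric $\min\{1,|z-\tilde z|\}$. It is complete and metrizes weak convergence.

*Existence.* The law $P_{-n-k,-n}(0,\cdot)$ gives $V$ a mean of at most $2C_0$. Apply Theorem 3.1 from date $-n$ and use stationarity of $\xi$. This gives

$$\sup_{k\ge0}\mathbb E\,\mathsf d\big(P_{-n,0}(0,\cdot),P_{-n-k,0}(0,\cdot)\big)\le\mathbb E\min\{1,C\eta_n+e^{-n}\}\longrightarrow0.$$

Hence $P_{-n,0}(0,\cdot)$ converges in probability to a random law $\pi_0=\pi_0(\xi)$, and $\int V\,d\pi_0\le C_0$. Let $\pi_t$ be the same function of the path shifted by $t$. Continuity of the kernels gives $\pi_tP_{t,t+1}=\pi_{t+1}$ almost surely. The chain with these conditional marginals is a stationary solution, and it satisfies $\mathbb E[V(Z_0)]\le C_0$.

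*Uniqueness.* In any stationary solution, let $\nu_t$ be the conditional law of $Z_t$ given $\xi$. Then $\nu_t=\nu_0P_{0,t}$, so

$$\mathsf d(\nu_t,\pi_t)\le\int\min\{1,(V(z)+C_0)\eta_t+e^{-t}\}\,\nu_0(dz)\longrightarrow0$$

almost surely. The left side is a stationary sequence, so it vanishes almost surely. These marginals and (1)–(4) determine the law of the solution.

*Ergodicity.* We first compare the counts in the coupling. If $\tau\le t$, then $|\nabla W_t|$ and $|\nabla e_t|$ are at most $e^{-t}$. Since $y_t=(1+e_t)\lambda_t$,

$$\log\frac{1+\tilde y_t}{1+y_t}\le e^{-t}\Big(1+\frac{\lambda_t}{1+y_t}\Big).$$

The same holds with the solutions interchanged. A Poisson variable satisfies $\mathbb E[\lambda/(1+y)]\le1$. Therefore

$$\mathbb E\big[|Y_t-\tilde Y_t|\mathbf 1\{\tau\le t\}\mid\xi\big]\le Ce^{-t}.\tag{A.11}$$

Let $f_t$ be a bounded Lipschitz function of $(\xi_s,Y_s)_{t\le s\le t+\ell}$. Couple a solution started at a given state with one started from $\pi_0$. By (A.11), the stationary solution satisfies

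$$\big|\mathbb E[f_t\mid\mathcal G_0]-\mathbb E[f_t\mid\xi]\big|\le C_f\min\{1,V(Z_0)(\eta_t+e^{-t})\}.\tag{A.12}$$

Thus the autocovariances of $f_t-\mathbb E[f_t\mid\xi]$ tend to zero, and its time averages tend to zero in $L^2$. The averages of $\mathbb E[f_t\mid\xi]$ converge to $\mathbb Ef_0$, because $\xi$ is ergodic. Such functions and their shifts are dense in $L^2$, so the solution is ergodic.

*The tail.* Since $\mathbb E|W_0|^{1/2}<\infty$, Markov's inequality gives

$$\mathbb P(y_0>e^M)\le\mathbb P(W_0>M/2)+e^{-M/2}\le CM^{-1/2}.$$

For the lower bound, use Lemma A.2 to choose $g$ and $R$ so that, with probability at least $1/2$, date $0$ is usable and $V(Z_0)\le R$. Lemma 3.1 at height $3M$, stationarity and a union bound give

$$\log(3M)\,\mathbb P(W_0>2M)\ge M^{-1/2-o(1)}.$$

Given $W_0>2M$, we have $y_0>e^M$ with probability at least $1/2$ for large $M$. Taking $M=\log n$ completes the proof. $\square$

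### Proof of Theorem 3.3

Couple the solution started at $z$ with a stationary solution. By (A.11) and the finiteness of $\tau$,

$$\sum_{t\ge1}|f_t-\tilde f_t|<\infty\qquad\text{almost surely}.$$

It therefore suffices to prove the two limit theorems for the stationary solution. The law of large numbers follows from Theorem 3.2 and the ergodic theorem.

For the TV-PAR model, $\eta_t=C\exp(-t^b)$, and the same coupling gives the bound on $|\mathbb Ef_t-\mu_f|$. Since $\mathbb E[V(Z_0)]<\infty$, (A.12) gives

$$\|\mathbb E[f_t\mid\mathcal G_0]-\mu_f\|_2\le C_f\exp(-t^b/2).$$

By Gordin (1969), a centred, square-integrable, stationary, ergodic and adapted sequence $\{F_t\}$ with $\sum_{t\ge0}\|\mathbb E[F_t\mid\mathcal G_0]\|_2<\infty$ satisfies the central limit theorem. The limiting variance is the absolutely convergent sum of its autocovariances. Apply this to $F_t=f_{t-\ell-1}-\mu_f$. $\square$

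**Lemma A.1.** *Let $|\log\lambda-\log\tilde\lambda|\le\Delta\le1$ and $|h|\le\Delta$. There is a coupling of $y\sim\operatorname{Pois}(\lambda)$ and $\tilde y\sim\operatorname{Pois}(\tilde\lambda)$, measurable in $(\lambda,\tilde\lambda,h)$, whose scores $e=y/\lambda-1$ and $\tilde e=\tilde y/\tilde\lambda-1$ satisfy*

$$|\tilde e-e-h|\le C\big(|e|\Delta+\min\{\Delta,\lambda^{-1}\}\big)$$

*outside an event of probability at most $C(\Delta^{1/2}+|h|\lambda^{1/2})$. The constant is absolute.*

*Proof.* We first show that, for every integer $k$,

$$d_{\rm TV}(y+k,\tilde y)\le\frac{|k|}{\lambda}+\frac{|\lambda+k-\tilde\lambda|}{\tilde\lambda^{1/2}}.\tag{A.13}$$

We may assume $\lambda+k>0$, since otherwise the bound is trivial.

For $\mu>0$ and $A\subset\mathbb N_0$, the Stein equation

$$\mu F(n+1)-nF(n)=\mathbf 1_A(n)-\operatorname{Pois}(\mu)(A)$$

has a bounded solution with $\sup_{n\ge1}|F(n+1)-F(n)|\le1/\mu$ (Barbour et al., 1992, Lemma 1.1.1). Take $k\ge1$ and $\mu=\lambda+k$. Since $\mathbb E[yF(y+k)]=\lambda\mathbb E[F(y+k+1)]$,

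$$\mathbb P(y+k\in A)-\operatorname{Pois}(\mu)(A)=k\,\mathbb E[F(y+k+1)-F(y+k)].$$

Hence $d_{\rm TV}(y+k,\operatorname{Pois}(\lambda+k))\le k/(\lambda+k)$. Interchanging the two Poisson laws handles negative $k$. In both cases the distance is at most $|k|/\lambda$.

The Hellinger affinity between Poisson laws with means $\mu$ and $\tilde\lambda$ is $\exp\{-(\mu^{1/2}-\tilde\lambda^{1/2})^2/2\}$. Their total variation distance is therefore at most $|\mu^{1/2}-\tilde\lambda^{1/2}|$. The triangle inequality proves (A.13).

Now put $k^\circ=\tilde\lambda-\lambda+h\tilde\lambda$, so that $|k^\circ|\le C\lambda\Delta$. Let $k$ be a nearest integer to $k^\circ$. Then

$$|k|\le2|k^\circ|,\qquad|k-k^\circ|\le\min\{1/2,|k^\circ|\}\le|k^\circ|^{1/2}.$$

By (A.13), a maximal coupling has $\tilde y=y+k$ outside an event of the stated probability. When $\tilde y=y+k$,

$$\tilde e-e-h=e\Big(\frac\lambda{\tilde\lambda}-1\Big)+\frac{k-k^\circ}{\tilde\lambda},$$

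which gives the claimed bound. $\square$

**Lemma A.2.** *For every $\varsigma\in(0,1)$ there is a sequence $g(n)=o(n)$ for which a date is usable with probability at least $1-\varsigma/2$. Call $t$ admissible if, for every $n\ge1$, at most $\varsigma n$ of the dates $t,\dots,t+n-1$ are unusable. Almost surely, there are infinitely many admissible positive dates.*

*Proof.* By the ergodic theorem, good dates have a positive limiting frequency. The longest run of non-good dates in $[0,n]$ is therefore $o(n)$ almost surely. Egorov's theorem makes this uniform on an event of probability at least $1-\varsigma/2$, which defines $g$. By the maximal ergodic inequality, date $0$ is inadmissible with probability at most $(\varsigma/2)/\varsigma=1/2$. A second application of the ergodic theorem proves the last assertion. $\square$
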